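# Extreme matrices without freeness, or how an assignment problem links classical and free extreme laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the free extreme laws of Ben Arous and Voiculescu govern ensembles which are far from free. Take $r$ independent Anderson Hamiltonians on $\mathbb Z^d$, in any dimension and with any positive hopping, whose i.i.d. potential has a bounded density and a finite moment of some positive order. We prove that their spectral maximum follows the free law, uniformly in energy, up to an error $O(r^{-1/(24d)})$. This holds although the extreme eigenvectors are localized, and although the law is classical at zero hopping. For a Gaussian potential we also find the crossover. A soft maximum at the critical temperature scale has a new one-parameter family of limit laws, given by an optimal assignment of Poisson points to lattice sites, which runs from the Gumbel law to the free Gumbel law. Finally, the free formula is exact for finite irreducible matrices with absolutely continuous diagonal disorder, and for a class of infinite random band matrices with an everywhere positive profile.

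## I. Introduction

The largest of many independent random numbers is described by the laws of Gumbel, Fréchet and Weibull. For Hermitian operators a maximum is supplied by Olson's spectral order [1]. The spectral subspace of $H_1\vee\dots\vee H_r$ above a level $E$ is the closed span of the spectral subspaces of the $H_i$ above $E$.

Ben Arous and Voiculescu [2] found that the maximum of $r$ free operators with a common cumulative distribution function (CDF) $f$ has the CDF

$$\mathbf F_r(E)=\big(1-r(1-f(E))\big)_+ . \tag{1}$$

They deduced that there are three free extreme laws, with the classical domains of attraction. Benaych-Georges and Cabanal-Duvillard [3] proved the finite-size version of (1) for independent unitarily invariant matrices, and built a matrix model for the map $F\mapsto(1+\ln F)_+$ from classical to free laws. Grela and Nowak [4] obtained (1) by *thinning*, in which one pools all eigenvalues and keeps the top fraction $1/r$. From this they derived an exponential map leading from the free laws back to the classical ones. Rates of convergence in the free case are given in [5].

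Thinning ignores the eigenvectors. As noted in [2], this is legitimate when the spectral subspaces are in general position. General position follows from freeness, from unitary invariance, or from rotation by a free unitary Brownian motion [6]. It can also fail, since large diagonal matrices with i.i.d. entries give the classical answer $f^r$. Which law, then, is obeyed by an ensemble with spatial structure?

The natural test is the Anderson model. Its top eigenvectors are localized [7, 8], its top eigenvalues have Poisson statistics for wide classes of potentials [9–11], and for Gaussian or power-law tails the top eigenvectors approach coordinate vectors [9]. All of this suggests the classical law. We prove that the law is the free one.

### A. Main results

Our first and main result, Theorem 1, concerns the nearest-neighbour Anderson model on the infinite lattice $\mathbb Z^d$. Assume that the hopping is positive and that the i.i.d. potential has a bounded density and a finite moment of some positive order. Then the CDF $F_r$ of the maximum of $r$ independent copies satisfies

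$$\sup_E|F_r(E)-\mathbf F_r(E)|\le Cr^{-1/(24d)} .$$

For a Cauchy potential, for instance, the limit law is $e^{-1/x}$ without hopping and $(1-1/x)_+$ with any hopping, under the same normalization. Switching off the hopping thus implements the exponential map of [4].

Second, Theorem 2 gives two settings where thinning is exact for every $r$. One consists of finite irreducible Hermitian matrices whose diagonals have a joint density. The other consists of stationary real symmetric matrices on $\mathbb Z^d$ with independent entries, all having densities (bounded on the diagonal), and with a summable off-diagonal envelope.

Third, Theorem 3 explains how the classical law turns into the free one when the potential is Gaussian. At $\beta$ of order $\sqrt{\ln r}\,\ln\ln r$, the soft maximum $\beta^{-1}\ln\sum_ie^{\beta H_i}$ has a limit law given by an assignment problem. Eigenvalues compete for lattice sites and pay for moving away from their localization centres. Forbidding moves gives the Gumbel law, and allowing them at no cost gives the free Gumbel law.

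## II. Thinning without unitary invariance

### A. Setting

Let $A$ be the adjacency matrix of $\mathbb Z^d$ and put

$$H=gA+V,\qquad g>0 .$$

We assume:

**(V)** The diagonal entries $V_x$ are i.i.d., their density is bounded by a constant $\rho$, and $\mathbb E|V_0|^\alpha<\infty$ for some $\alpha>0$.

Bounded random operators that are covariant under translations form a von Neumann algebra with the faithful tracial state $\tau(X)=\mathbb E\langle e_0,Xe_0\rangle$. Write

$$P=\mathbf 1_{(E,\infty)}(H),\qquad n(E)=\tau(P),\qquad f=1-n .$$

Thus $f$ is the integrated density of states, and it is continuous by Wegner's estimate [12]. For independent copies $H_1,\dots,H_r$, the CDF of the maximum is

$$F_r(E)=1-\tau(P_1\vee\dots\vee P_r).$$

For $\Lambda\subset\mathbb Z^d$, let $H_\Lambda$ be the restriction of $H$ to $\ell^2(\Lambda)$, and let $P_\Lambda$ be its spectral projection above $E$. If $\Lambda$ is a cube of side $L$, the min–max principle applied to its pairwise non-adjacent translates by $(L+1)\mathbb Z^d$ gives

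$$\mathbb E\operatorname{rank}P_\Lambda\le (L+1)^d\,n(E). \tag{2}$$

By the Perron–Frobenius theorem, the normalized top eigenvector $\phi$ of $H_\Lambda$ on a cube can be taken strictly positive. The eigenvalue equation then gives, for neighbouring sites $x\sim y$,

$$\phi(y)\ge \frac{g}{2\|H_\Lambda\|}\,\phi(x). \tag{3}$$

We write $|x|$ for the $\ell^1$ norm and $B_k(x)$ for the cube of $\ell^\infty$ radius $k$ around $x$. Constants $C,c$ may depend on $d$, $g$ and the law of $V_0$.

### B. Extreme Anderson Hamiltonians

**Theorem 1.** *Let $d\ge1$, $g>0$, and assume* (V). *There is a constant $C$ such that for all $r\geq1$ and all real $E$,*

$$0\le F_r(E)-\big(1-rn(E)\big)_+\le C\,r^{-1/(24d)} .$$

The classical law arises when several extreme eigenvectors occupy the same site and span only one dimension. With hopping they have small random tails, which make them linearly independent. On an infinite lattice this is not enough, because the trace of a closed span can drop when angles degenerate. We must show that the angles are much larger than the error made by truncating the eigenvectors.

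We use three lemmas, proved in Appendices A, B and C. In each of them $\Lambda$ is a cube. The first is a standard consequence of localization near the top of the spectrum.

**Lemma 1.** *There are $\mu>0$ and $E_0$ with $n(E_0)>0$ such that for $E\ge E_0$ and $x\in\Lambda$,*

$$\mathbb E\|(P-P_\Lambda)e_x\|^2\le C|\Lambda|^2e^{-\mu\operatorname{dist}(x,\Lambda^c)} .$$

The second shows that one copy rarely contributes two vectors to the same cube. The vectors we use will therefore be independent.

**Lemma 2.** $\mathbb P(\operatorname{rank}P_\Lambda\ge2)\le\mathbb P(\operatorname{rank}P_\Lambda\ge1)^2$.

The third shows that $\phi$ avoids any given hyperplane. It is essential that the bound does not involve $\|w\|$.

**Lemma 3.** *Let $y\in\Lambda$ and $w\in\mathbb R^\Lambda$ with $w(y)=1$. For $\sigma>0$ and $T\ge K\ge2$,*

$$\mathbb P\Big(\|H_\Lambda\|\le K,\ \ \phi(y)\ge\sigma,\ \ |\langle w,\phi\rangle|<\sigma T^{-10d}\Big)\le \frac{C(|\Lambda|+K)}{\sigma^{2}T}.$$

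**Proof of Theorem 1.**

*Step 1: reduction.* Put $n=n(E)$; the case $n=0$ is trivial. Since $\tau(p\vee q)\le\tau(p)+\tau(q)$ for projections, the difference $F_r(E)-(1-rn)$ is nonnegative and nondecreasing in $r$. This gives the lower bound. For the upper bound it suffices to prove

$$F_r(E)\le Cn^{1/(24d)}\qquad\text{for } r=\lfloor 1/n\rfloor . \tag{4}$$

Indeed, the case $rn\le1$ then follows by monotonicity in $r$. If $rn>1$, choose $E'>E$ with $n(E')=1/r$ and use $F_r(E)\le F_r(E')$.

In proving (4) we may assume that $n$ is small, and in particular that $E\ge E_0$. Set

$$\ell=\lfloor n^{-1/(12d)}\rfloor,\qquad K=n^{-3/\alpha},\qquad \varepsilon=e^{-\mu\ell^2/4}.$$

Let $\Lambda$ be a cube of side $\ell^3$, so that $|\Lambda|\le n^{-1/4}$. Let $\Lambda^-$ be the concentric cube of side $\ell^3-2\ell^2$, and divide it into *cells* of side $\ell$.

*Step 2: pinning.* Given a copy $H$, draw a site $X\in\Lambda$ with probabilities $\phi(x)^2$, independently for different copies. Say that the copy is *pinned at* $x\in\Lambda^-$ if

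$$X=x,\quad \operatorname{rank}P_\Lambda=1,\quad \phi(x)^2\ge n,\quad \|H_\Lambda\|\le K,\quad \|(P-P_\Lambda)e_x\|\le\varepsilon .$$

By (2), $p:=\mathbb P(\operatorname{rank}P_\Lambda\ge1)\le Cn^{3/4}$. By Lemmas 1 and 2, the first two conditions hold with probability

$$\mathbb E\big[P_\Lambda(x,x);\ \operatorname{rank}P_\Lambda=1\big]\ge n-n^2-p^2 .$$

Imposing the third condition removes probability at most $np$. The fourth and fifth remove at most $n^2$ each, by (V), Lemma 1 and Markov's inequality. Hence

$$\mathbb P(\text{pinned at }x)\ge n(1-Cn^{1/2}). \tag{5}$$

The number $N_B$ of copies pinned in a cell $B$ therefore dominates a binomial variable of mean $(1-Cn^{1/2})\ell^d$. It follows that $\mathbb E(\ell^d-N_B)_+\le Cn^{1/2}\ell^d+\ell^{d/2}$. For $m=\sum_B\min(N_B,\ell^d)$ we obtain

$$\mathbb E(|\Lambda|-m)\le C\ell^{-1/2}|\Lambda| . \tag{6}$$

*Step 3: a lower bound for a determinant.* Condition on which copies are pinned and where. The copies remain independent. Using only this information, select $\min(N_B,\ell^d)$ pinned copies in each cell and assign to them distinct target sites in that cell.

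Label the selected copies $1,\dots,m$, with pins $x_k$, targets $y_k$ and top eigenvectors $\phi_k\in\ell^2(\Lambda)$. By (3),

$$\phi_k(y_k)\ge\sigma:=\sqrt n\,(g/2K)^{d\ell}.$$

Let $D_k=\det[\phi_j(y_i)]_{i,j\le k}$ and $D_0=1$. If $D_{k-1}\ne0$, expansion in the last column gives

$$D_k=D_{k-1}\langle w,\phi_k\rangle ,$$

where $w(y_k)=1$ and $w$ depends only on $\phi_1,\dots,\phi_{k-1}$.

Apply Lemma 3 with $T=K\sigma^{-2}n^{-3}$. By (5), the conditioning multiplies probabilities for copy $k$ by at most $2/n$. So the inequality $|D_k|<\sigma T^{-10d}|D_{k-1}|$ has conditional probability at most $Cn^{7/4}$. Since $m\le n^{-1/4}$, outside an event of probability $Cn^{3/2}$ we have

$$|D_m|\ge(\sigma T^{-10d})^m\ge n^{C\ell m}. \tag{7}$$

*Step 4: return to the infinite lattice.* Assume (7), and let $\Phi$ be the $|\Lambda|\times m$ matrix with columns $\phi_k$. Its singular values are at most $\sqrt m$, and by the Cauchy–Binet formula their product is at least $|D_m|$. If $m'$ of them lie below $\sqrt\varepsilon$, then $\varepsilon^{m'/2}m^{m/2}\ge n^{C\ell m}$. Thus

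$$m'\le C|\Lambda|\,\ell^{-1}\ln(1/n). \tag{8}$$

Let $R=1-P_1\vee\dots\vee P_r$. We have $P_{k,\Lambda}e_{x_k}=\phi_k(x_k)\phi_k$ and $RP_k=0$, so the pinning conditions give $\|R\phi_k\|\le\varepsilon/\sqrt n$. Consequently $\|Ru\|^2\le\varepsilon m/n$ for each left singular vector $u$ of $\Phi$ with singular value at least $\sqrt\varepsilon$.

Complete these $m-m'$ vectors to an orthonormal basis of $\ell^2(\Lambda)$. This gives

$$\sum_{x\in\Lambda}R(x,x)\le|\Lambda|-m+m'+\varepsilon m^2/n .$$

The left side is always at most $|\Lambda|$, and its expectation is $|\Lambda|F_r(E)$. By (6) and (8), $F_r(E)\le C\ell^{-1/2}$, which is (4). ∎

### C. Ensembles for which thinning is exact

A Hermitian matrix is called irreducible if the graph of its nonzero off-diagonal entries is connected.

**Theorem 2.**

*(a) Let $A_1,\dots,A_r$ be irreducible Hermitian $N\times N$ matrices. Let $V_1,\dots,V_r$ be real diagonal matrices whose $rN$ entries have a joint density. Almost surely, the eigenvalues of $\bigvee_i(A_i+V_i)$ are the $N$ largest of the $rN$ eigenvalues of the matrices $A_i+V_i$.*

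*(b) Let $H$ be a real symmetric random matrix indexed by $\mathbb Z^d$, with translation-invariant law and with entries independent up to symmetry. Suppose that every entry has a density, that the density of $H_{00}$ is bounded, and that $|H_{xy}|\le J(x-y)$ for $x\ne y$ with $\sum_xJ(x)<\infty$. Then, for independent copies of $H$, $F_r(E)=(1-rn(E))_+$ for all $r$ and $E$.*

The proof is in Appendix D. Part (a) covers the Anderson model on any finite connected graph. It gives no control of angles as $N\to\infty$, so it does not imply Theorem 1. In part (b) the envelope $J$ may be arbitrarily small and may decay arbitrarily fast.

## III. Connections between extreme laws

### A. Hopping and the exponential map

**Corollary.** *Under the assumptions of Theorem 1, suppose that $f(a_r+b_rx)^r\to F^{\rm class}(x)$ for a classical extreme law $F^{\rm class}$. Then*

$$F_r(a_r+b_rx)\to F^{\rm free}(x)=\big(1+\ln F^{\rm class}(x)\big)_+ .$$

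*Conversely, every nondegenerate limit CDF of $F_r(a_r+b_rx)$ is of free Gumbel, free Fréchet or free Weibull type.*

*Proof.* The hypothesis means that $rn(a_r+b_rx)\to-\ln F^{\rm class}(x)$, so Theorem 1 gives the first claim. It also shows that $F_r$ and $\mathbf F_r$ have the same limits. The nondegenerate limits of $\mathbf F_r$ are the three free laws [2, Theorems 6.5 and 6.8]. ∎

### B. An assignment problem explains the crossover

The jump at $g=0$ is possible because the spectral maximum detects arbitrarily small angles. To give it a finite resolution, consider the soft maximum

$$S_\beta=\frac1\beta\ln\sum_{i=1}^re^{\beta H_i},$$

where the sum is taken in the algebra of affiliated operators. For bounded operators it tends to the spectral maximum as $\beta\to\infty$ [2].

Let $V_0$ be standard Gaussian. Define $v=v_r\sim\sqrt{2\ln r}$ by $r\,\mathbb P(V_0>v)=1$, and put

$$a_r=v+2dg^2/v .$$

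To describe the limit, let $(x_j,\xi_j)$ be a Poisson process on $\mathbb Z^d\times\mathbb R$ with intensity $e^{-\xi}d\xi$ at each site. Define a cost by $c(x,x)=0$ and $c(x,y)=|x-y|+1$ for $x\neq y$. For $\kappa>0$ set

$$M_\kappa(s)=\lim_{L\to\infty}\frac1{L^d}\,\mathbb E\max\sum_{j}\Big(\xi_j-s-\frac{c(x_j,y_j)}{\kappa}\Big). \tag{9}$$

The maximum runs over all finite sets of points with $x_j$ in a cube of side $L$, and over all assignments to them of distinct sites $y_j$ of that cube. The limit exists because the optimum is superadditive and its mean is at most $e^{-s}L^d$. The function $M_\kappa$ is convex.

**Theorem 3.** *Let $d\geq1$, $g>0$, $\kappa>0$, and let the potential be standard Gaussian. Take $\beta=2\kappa v\ln v$. As $r\to\infty$, the spectral distribution of $v(S_\beta-a_r)$ with respect to $\tau$ converges weakly to the probability law with CDF*

$$G_\kappa(s)=1+M_\kappa'(s+).$$

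*This law does not depend on $g$. Moreover,*

$$\lim_{\kappa\to0}G_\kappa(s)=\exp(-e^{-s}),\qquad \lim_{\kappa\to\infty}G_\kappa(s)=(1-e^{-s})_+ ,$$

*and for $0<\kappa<\infty$ the function $G_\kappa$ differs from both limits.*

The proof is in Appendix E. The cost has a simple origin. An extreme eigenvector centred at $x$ has size $v^{-|x-y|}$ at $y$, but its leading profile is the same for all copies. The random part, which is responsible for linear independence, is smaller by one more factor $1/v$.

### C. Examples

*Power-law tails (free Fréchet domain).* Since $\|gA\|=2dg$,

$$\mathbb P(V_0>E+2dg)\le n(E)\le\mathbb P(V_0>E-2dg). \tag{10}$$

Suppose that (V) holds and that the upper tail of $V_0$ is regularly varying with index $-\gamma<0$. Then $n(E)\sim\mathbb P(V_0>E)$. Choose $b_r$ with $r\,\mathbb P(V_0>b_r)=1$. For $x>0$,

$$F_r(b_rx)\to\begin{cases}\exp(-x^{-\gamma}),& g=0,\\ (1-x^{-\gamma})_+,& g>0.\end{cases}$$

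For the standard Cauchy potential, $b_r\sim r/\pi$. A perturbation of norm $2dg$ in each copy thus changes the law of the maximum on the scale $r$.

*Gaussian potential (free Gumbel domain).* Appendix E shows that $rn(a_r+s/v)\to e^{-s}$. By Theorem 1, $F_r(a_r+s/v)\to(1-e^{-s})_+$. This agrees with the limit $\kappa\to\infty$ in Theorem 3.

*Bounded potentials.* Theorem 1 requires no precise knowledge of the Lifshitz tail. If $E_r(s)$ is defined by $rn(E_r(s))=e^{-s}$, then $F_r(E_r(s))\to(1-e^{-s})_+$ for every potential satisfying (V).

## IV. Conclusions and outlook

Free extreme laws require neither freeness nor delocalization. In the Anderson model under (V), any positive hopping produces them. For Gaussian disorder, the classical and free laws are the two ends of a family indexed by the price of transport in (9).

Three questions remain open. We have not proved that thinning is exact at fixed $r$ for the nearest-neighbour model on the infinite lattice. Our arguments use a density and do not cover Bernoulli potentials. Finally, we have computed the crossover only for Gaussian disorder, and other tails may lead to other costs.

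## Appendix A: Localization and proof of Lemma 1

Write $G_\Lambda(x,y)$ for the kernel of $(H_\Lambda-z)^{-1}$, where $z\notin\mathbb R$ and $\Lambda\subset\mathbb Z^d$ is arbitrary. We use three known facts.

1. For $0<s<1$, the average of $|G_\Lambda(x,y)|^s$ over $V_x$ and $V_y$ alone is at most $C_s$, uniformly in $z$, $\Lambda$ and the remaining variables [7, 8].
2. If $z$ is at distance at least $\delta\in(0,1]$ from the spectrum of $H_\Lambda$, then $|G_\Lambda(x,y)|\le2\delta^{-1}e^{-c\delta|x-y|}$. This is the Combes–Thomas estimate [12].
3. If $E_+=2dg+\operatorname{ess\,sup}V_0$ is finite, then $0<n(E_+-\delta)=O(\delta^j)$ as $\delta\downarrow0$, for every $j$. This is the Lifshitz tail bound [12]. For its upper bound one may dominate $V_0$ by a two-valued variable with the same supremum.

These facts imply that there is $E_0$ with $n(E_0)>0$ such that

$$\mathbb E|G_\Lambda(x,y)|^{1/4}\le Ce^{-2\mu|x-y|}\qquad(\operatorname{Re}z\ge E_0). \tag{A1}$$

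We recall the argument of [8]. Let $\epsilon_k$ be the supremum of $\mathbb E|G_D(x,u)|^{1/4}$ over $\operatorname{Re}z\ge E_0$, $D\subset B_k(x)$ and $|u-x|_\infty=k$. Take $D=\Lambda\cap B_k(x)$, $\Lambda'=\Lambda\setminus B_{k+1}(x)$ and $y\in\Lambda'$. Two applications of the resolvent identity give

$$G_\Lambda(x,y)=g^2\sum G_D(x,u)\,G_\Lambda(u',w')\,G_{\Lambda'}(w,y).$$

Here $u\sim u'$, $w'\sim w$, and $u',w'$ lie at $\ell^\infty$ distance $k+1$ from $x$. The outer factors are independent of each other and of $V_{u'},V_{w'}$. Fact 1 therefore yields

$$\mathbb E|G_\Lambda(x,y)|^{1/4}\le C(k+1)^{2d}\epsilon_k\max_{w\in B_{k+2}(x)}\mathbb E|G_{\Lambda'}(w,y)|^{1/4}.$$

Iteration proves (A1) as soon as the prefactor is below $1/2$.

If $V_0$ is unbounded above, take $k=0$ and $E_0$ large, since $\mathbb E|V_0-E|^{-1/4}\to0$ as $E\to\infty$. Otherwise take $E_0=E_+-k^{-1/2}$. By (2) and fact 3, the probability that $H_{B_k(x)}$ has spectrum above $E_+-2k^{-1/2}$ decays faster than any power of $k$. Use fact 2 off this event, and Cauchy–Schwarz with fact 1 on it. Then $\epsilon_k$ also decays faster than any power, and a large $k$ works.

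We pass to projections by a contour integral, as in [13]. Almost surely $E$ is an eigenvalue of neither $H$ nor $H_\Lambda$. For $x,y$ in the cube $\Lambda$,

$$|(P-P_\Lambda)(x,y)|\le\frac1{2\pi}\int_{\mathbb R}|\Delta_t|\,dt,\qquad \Delta_t=(G_{\mathbb Z^d}-G_\Lambda)(x,y)\big|_{z=E+it}.$$

The resolvent identity gives $|\Delta_t|\le C\min(|t|^{-1},t^{-2})$. It also gives

$$\Delta_t=-g\sum G_\Lambda(x,u)\,G_{\mathbb Z^d}(u',y),$$

with the sum over edges $uu'$ leaving $\Lambda$. By Cauchy–Schwarz and (A1), $\mathbb E|\Delta_t|^{1/8}\le C|\Lambda|e^{-\mu\operatorname{dist}(x,\Lambda^c)}$. Since $\min(|t|^{-1},t^{-2})^{7/8}$ is integrable, the same bound holds for $\mathbb E|(P-P_\Lambda)(x,y)|$. Finally,

$$\|(P-P_\Lambda)e_x\|^2=(P-P_\Lambda)(x,x)-2\langle(P-P_\Lambda)e_x,P_\Lambda e_x\rangle\le3\sum_{y\in\Lambda}|(P-P_\Lambda)(x,y)| .\qquad∎$$

## Appendix B: Proof of Lemma 2

Suppose that the second eigenvalue $\lambda_2$ exceeds $E$. A corresponding real eigenvector $\psi=\psi_+-\psi_-$ is orthogonal to $\phi>0$, so both parts are nonzero. Moreover,

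$$\langle\psi_\pm,H_\Lambda\psi_\pm\rangle=\lambda_2\|\psi_\pm\|^2+g\langle\psi_+,A\psi_-\rangle\ge\lambda_2\|\psi_\pm\|^2 .$$

Hence there are disjoint sets $D,D'\subset\Lambda$ such that both $H_D$ and $H_{D'}$ have an eigenvalue above $E$. The lemma is now an instance of the van den Berg–Kesten inequality [14], whose short proof we include.

Evaluate $H_D$ with the potential $V$ and $H_{D'}$ with a potential $V'$. Start from $V'=V$, and replace the $V'_x$ by independent copies one site at a time. Fix all variables except $V_x$ and $V_x'$. Because $x$ belongs to at most one of $D,D'$, the event that a suitable disjoint pair exists has the form $\{V_x\in I\}\cup\{V'_x\in I'\}$. Here $I,I'$ are upper half-lines, possibly empty or all of $\mathbb R$.

Before the replacement this event has probability $\max(\mathbb P(V_0\in I),\mathbb P(V_0\in I'))$, and afterwards its probability is at least as large. When all sites have been replaced, the probability is at most $\mathbb P(\operatorname{rank}P_\Lambda\ge1)^2$, since the top eigenvalue increases with the domain. ∎

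## Appendix C: Proof of Lemma 3

Let $\Lambda'=\Lambda\setminus\{y\}$, let $\mathcal N$ be the set of neighbours of $y$ in $\Lambda$, and let $\Lambda''=\Lambda'\setminus\mathcal N$. Put $a=g\mathbf 1_{\mathcal N}$ and $w'=w|_{\Lambda'}$. The top eigenvalue $\lambda$ of $H_\Lambda$ lies strictly above the spectrum of $H_{\Lambda'}$, and

$$\frac{\langle w,\phi\rangle}{\phi(y)}=1+\langle w',(\lambda-H_{\Lambda'})^{-1}a\rangle=\frac{\det(\lambda-H_{\Lambda'}+aw'^{\mathsf T})}{\det(\lambda-H_{\Lambda'})}=:q(\lambda).$$

The function $q$ does not involve $V_y$. As in spectral averaging, change variables from $V_y$ to $\lambda$, using $d\lambda/dV_y=\phi(y)^2$. The probability in the lemma is then at most

$$\frac{\rho}{\sigma^2}\,\mathbb E\int_{-K}^K\mathbf 1\big\{\|H_{\Lambda'}\|\le K,\ |q(\lambda)|<T^{-10d}\big\}\,d\lambda . \tag{C1}$$

Fix the potential on $\Lambda''$. The values of $\lambda$ within $1/T$ of the spectrum of $H_{\Lambda''}$ have total measure at most $2|\Lambda|/T$. Consider any other $\lambda\in[-K,K]$. The two matrices defining $q$ have the same $\Lambda''$ block, so taking Schur complements gives

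$$q(\lambda)=\frac{\det(M'-V_{\mathcal N})}{\det(M-V_{\mathcal N})}.$$

Here $M,M'$ are real matrices of size $k=|\mathcal N|\le2d$ which do not depend on the diagonal matrix $V_{\mathcal N}$. On the event in (C1), $\|M-V_{\mathcal N}\|\le2K+K^2T\le T^4$. So the numerator has modulus less than $T^{-2d}\le T^{-k}$.

The numerator is affine in each of the $k$ variables, and the coefficient of their product is $\pm1$. Any such polynomial $p$ satisfies

$$\mathbb P(|p|<T^{-k})\le2k\rho/T .$$

To see this, write $p=V_xp_1+p_0$. On the event $|p_1|\ge T^{-(k-1)}$, the variable $V_x$ must lie in an interval of length at most $2/T$. The complementary event is bounded by induction on $k$.

Thus (C1) is at most $\rho\sigma^{-2}(2|\Lambda|+8d\rho K)/T$. ∎

## Appendix D: Proof of Theorem 2

### 1. Finite matrices

Let $A$ now denote an irreducible Hermitian matrix. We first show that $e=e_1$ is cyclic for $A+V$ for almost every $V$. We use the argument of Lindblad and Guerrero [15].

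Cyclicity is the nonvanishing of a polynomial in $V$, so one example suffices. Let $D$ be real diagonal with distinct entries. For small $t$, the matrix $D+tA$ has simple spectrum. If $y$ is at graph distance $k$ from $1$, the first coordinate of the eigenvector close to $e_y$ is

$$t^k\sum_{\omega}\prod_{j=1}^k\frac{A_{\omega_j\omega_{j-1}}}{D_y-D_{\omega_j}}+O(t^{k+1}),$$

where $\omega$ runs over shortest paths from $y$ to $1$. Distinct shortest paths have distinct vertex sets, so the sum is a nonzero rational function of $D$. Hence $e$ is cyclic for $A+D/t$ when $D$ is generic and $t$ is small.

Next suppose that $e$ is cyclic for a Hermitian matrix $H$, and let $W\subset\mathbb C^N$ be any subspace. We claim that, for all but countably many real $u$, the top $k$ eigenvectors of $H+uee^*$ span with $W$ a space of dimension $\min(N,\dim W+k)$.

The function $m(z)=\langle e,(z-H)^{-1}e\rangle$ has $N$ simple poles with positive residues. It is therefore an analytic $N$-fold covering of the circle $\mathbb R\cup\{\infty\}$ by itself. Let $z(t)$, $t\in\mathbb R$, be the analytic solution of $m(z(t))=\tan\pi t$ with $z(0)=\infty$. The vector

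$$\psi(t)=(z(t)+i)^{1-N}\operatorname{adj}(z(t)-H)\,e$$

is analytic on all of $\mathbb R$. For $0<t<1$, the vectors $\psi(t),\psi(t+1),\dots,\psi(t+N-1)$ are the eigenvectors of $H+\cot(\pi t)ee^*$, in decreasing order of eigenvalues. Put

$$U_k(t)=W+\operatorname{span}\{\psi(t),\dots,\psi(t+k-1)\}.$$

By analyticity, $\dim U_k(t)$ equals a constant $d_k$ outside a countable set, which we may take to be common to all $k$ and invariant under integer shifts. Fix $t\in(0,1)$ outside this set.

If $d_{k+1}=d_k$, then $\psi(t+j+k)\in U_k(t+j)$ for every $j\ge0$. By induction on $j$, the space $U_k(t)$ contains all the eigenvectors, so $d_k=N$. Therefore $d_k=\min(N,\dim W+k)$, which proves the claim. (This last step is the familiar argument that consecutive coordinates of a cyclic code form an information set.)

Apply the claim to the $r$ matrices in turn and use Fubini's theorem. Almost surely, for all $k_1,\dots,k_r$, the top $k_i$ eigenvectors of the respective matrices together span a space of dimension $\min(N,\sum_ik_i)$. By the definition of the spectral maximum, this is (a).

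### 2. Infinite matrices

Put $W=P_1\vee\dots\vee P_{r-1}$, $H=H_r$ and $P=P_r$. We have

$$\tau(P\vee W)=\tau(P)+\tau(W)-\tau(P\wedge W)=1-\tau(P^\perp\wedge W^\perp).$$

By induction on $r$, it is enough to show that one of the two intersections vanishes. Suppose that neither does. Since $f$ is continuous by Wegner's estimate, there are compact intervals $I_-\subset(-\infty,E)$ and $I_+\subset(E,\infty)$ for which

$$Q=\mathbf 1_{I_+}(H)\wedge W,\qquad R=\mathbf 1_{I_-}(H)\wedge W^\perp$$

have positive trace. By ergodicity, both are almost surely nonzero.

Choose $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $I_+$ and to $0$ on $I_-$. Vary one entry $t=H_{xy}=H_{yx}$, keeping $W$ and all other entries fixed. For all $s,t$,

$$R(s)\big[\chi(H(t))-\chi(H(s))\big]Q(t)=R(s)Q(t)=0 .$$

The map $s\mapsto R(s)$ is strongly measurable. By Lusin's theorem, for almost every $t$ there are $s_j\to t$, $s_j\ne t$, with $R(s_j)\to R(t)$ strongly. Dividing by $t-s_j$ and passing to the limit gives $R\,\partial_t\chi(H)\,Q=0$. Every entry has a density, so this holds almost surely for all pairs $x,y$.

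Take nonzero real vectors $u\in\operatorname{ran}Q$ and $w\in\operatorname{ran}R$. For $\lambda\in I_+$ and $\lambda'\in I_-$, the divided difference of $\chi$ equals $1/(\lambda-\lambda')$. Hence

$$0=\langle w,\partial_t\chi(H)u\rangle=\int_0^\infty\langle e^{sH}w,(\partial_tH)e^{-sH}u\rangle\,ds .$$

As $x,y$ vary, these equations say that the Hilbert–Schmidt operator

$$Z=\int_0^\infty(e^{-sH}u)(e^{sH}w)^{\mathsf T}ds$$

is antisymmetric. The ranges of $Z$ and $Z^{\mathsf T}$ lie in the orthogonal spectral subspaces of $I_+$ and $I_-$, so $Z=0$. This contradicts $HZ-ZH=uw^{\mathsf T}\neq0$. ∎

## Appendix E: Proof of Theorem 3

Fix $s$ and $\kappa$; constants may now depend on them. Write $a=a_r$ and $Y=v(S_\beta-a)$, and put

$$h(\lambda)=v^{2\kappa(v(\lambda-a)-s)},\qquad X=\sum_ih(H_i)=v^{2\kappa(Y-s)},\qquad \nu(T)=\frac{\tau\ln(1+|T|)}{2\kappa\ln v}.$$

Then $\nu(X)=\tau((Y-s)_+)+o(1)$. We shall prove that $\nu(X)\to M_\kappa(s)$.

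For operators affiliated with a finite von Neumann algebra, one has [16]

$$\nu(T+T')\le\nu(T)+\nu(T'),\qquad \nu(BTB^*)\le\max(1,\|B\|^2)\,\nu(T). \tag{E1}$$

We also use (E1) for operators covariant under a sublattice, with $\tau$ the trace per site.

### 1. Reduction to peaks

The single-peak description used in this part and the next is standard; see [9]. Let $\ell=\lceil v^3\rceil$. Call a site $x$ *high* if $V_x>0.9v$. Call it a *peak* if, in addition, $|V_y|\le v/2$ at all other sites of $B_{2\ell+2}(x)$. Since $\mathbb P(V_0>tv)=r^{-t^2+o(1)}$, the high sites which are not peaks have density at most $r^{-1.05}$ for large $r$.

For a peak $x$, let $(\lambda_x,\phi_x)$ be the top eigenpair of $H_{B_\ell(x)}$. Since $\lambda_x\geq V_x$, we have the convergent expansion

$$u_x(y):=\frac{\phi_x(y)}{\phi_x(x)}=\sum_{\omega:x\to y}\ \prod_{j\ge1}\frac g{\lambda_x-V_{\omega_j}},\qquad \lambda_x=V_x+g\sum_{y\sim x}u_x(y). \tag{E2}$$

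The sum is over walks in $B_\ell(x)$ that do not return to $x$. In particular,

$$0<u_x(y)\le(C/V_x)^{|x-y|},\qquad 0\le\lambda_x-V_x\le C/v .$$

The residuals $\zeta_x=(H-\lambda_x)\phi_x$ have norm at most $(C/v)^\ell$. Their supports are disjoint from each other and from the supports of all the vectors $\phi_{x'}$. Therefore the operator

$$H'=H-\sum_x(\zeta_x\phi_x^*+\phi_x\zeta_x^*)$$

satisfies $H'\phi_x=\lambda_x\phi_x$ and $\|H-H'\|\le2(C/v)^\ell$.

Suppose that $\psi$ is orthogonal to all $\phi_x$ and vanishes at the high sites which are not peaks. At a peak we then have $|\psi(x)|\le(C/V_x)\|\psi\mathbf 1_{B_\ell(x)}\|$. Hence

$$\langle\psi,H'\psi\rangle=\langle\psi,H\psi\rangle\le(0.9v+C)\|\psi\|^2 .$$

By min–max, on the orthogonal complement of the $\phi_x$ the spectral projection of $H'$ above $0.95v$ has trace at most $r^{-1.05}$.

Let $\tilde h(\lambda)=h(\min(\lambda,2v))$. Its supremum and its Lipschitz constant are $v^{O(v^2)}$, and $\tilde h\le v^{-cv^2}$ below $0.95v$. We obtain three estimates:

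- $\nu(h(H)-\tilde h(H))\le r^{-4+o(1)}$, by (10).
- $\nu(\tilde h(H)-\tilde h(H'))\le v^{O(v^2)}(C/v)^\ell$, because a Lipschitz function of self-adjoint operators has the same Lipschitz constant in $L^2(\tau)$.
- $\nu\big(\tilde h(H')-\sum_x\tilde h(\lambda_x)\phi_x\phi_x^*\big)\le v^{-cv^2}+Cv^2r^{-1.05}$.

Each bound is $o(1/r)$. By (E1), at a cost $o(1)$ in $\nu$ we may replace $X$ by $\sum_j\tilde h(\lambda_j)\phi_j\phi_j^*$, where $j$ runs over the peaks $x_j$ of all $r$ copies.

### 2. Poisson limit

Put $\xi_x=v(\lambda_x-a)=v(V_x-v)+O(1)$. The Gaussian tail bound gives

$$r\,\mathbb P(x\text{ is a peak},\ \xi_x>t)\le Ce^{-t}\qquad(t\in\mathbb R). \tag{E3}$$

Fix $t$, and condition on a potential off $x$ which satisfies the peak condition; this condition has probability $1-o(1)$. By (E2), the event in (E3) is equivalent to

$$V_x>a+t/v-g\sum_{y\sim x}u(y),$$

where $u$ is the series (E2) evaluated at $a+t/v$ in place of $\lambda_x$. The quantity $vg\sum_{y\sim x}u(y)$ is bounded and tends to $2dg^2$ in probability. So $r$ times the conditional probability is bounded and tends to $e^{-t}$ in probability.

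For large $r$, each copy has at most one peak in a fixed cube. Mark each peak by $\xi_j$ and by the potential $V^{(j)}_y$ of its own copy at the other sites within a fixed distance. By the Poisson limit theorem, the marked peaks with $\xi_j$ in a bounded interval converge in law to the Poisson process of (9), with independent standard Gaussian marks $V_y^{(j)}$.

Together with part 1, this also proves that $rn(a+t/v)\to e^{-t}$.

### 3. The assignment problem

Choose $K>|s|+1$, an integer $k>2\kappa(K+|s|)$, and a large $L$. We make four modifications and estimate each by (E1). Within one copy the terms have disjoint supports, so the errors can be added peak by peak.

1. Delete the peaks with $|\xi_j|>K$. By (E3) this costs $CKe^{-K}+o(1)$.
2. Replace $\phi_j$ by $\chi_j=(1-gA/a)\phi_j$. This multiplies $\nu$ by $1+O(1/v)$.
3. Restrict $\chi_j$ to $B_k(x_j)$. Each term changes by an operator of rank at most two and norm $O(v^{2\kappa(K-s)-k})$, so the cost is $o(1)$.
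4. Tile $\mathbb Z^d$ by cubes of side $L$, and delete the peaks for which $B_k(x_j)$ is not contained in a tile. This costs $O_K(k/L)$.

The resulting operator is block diagonal. Its value of $\nu$ is

$$\frac{\mathbb E\ln\det(1+ZZ^{\mathsf T})}{2\kappa L^d\ln v},\qquad Z_{yj}=v^{\kappa(\xi_j-s)}\chi_j(y), \tag{E4}$$

where $y$ and $j$ run over the sites and the remaining peaks of one tile.

By Skorokhod's representation, we may assume that the marked peaks in this tile converge almost surely. For $y\in B_k(x_j)$, the eigenvalue equation and (E2) give

$$\chi_j(y)=\frac{V_y^{(j)}-\xi_j/v}{a}\,\phi_j(y)=v^{-c(x_j,y)}\big(\eta_{yj}+o(1)\big).$$

Here $\eta_{x_jj}=1$. For $y\ne x_j$, the coefficient $\eta_{yj}$ is the limiting mark $V^{(j)}_y$ multiplied by $g^{|x_j-y|}$ and by the number of shortest paths from $x_j$ to $y$. These coefficients are independent nondegenerate Gaussian variables.

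By Cauchy–Binet, $\det(1+ZZ^{\mathsf T})$ is the sum of the squares of all minors of $Z$, including the empty one. We now use the link between generic determinants and optimal assignments, familiar from max-plus algebra [17].

Remove the column factors $v^{\kappa(\xi_j-s)}$ from a given minor. Its leading coefficient is then a signed sum of monomials in the $\eta_{yj}$, one for each admissible assignment of least total cost. Different assignments give different monomials, so this coefficient is almost surely nonzero. Consequently

$$\frac{\ln\det(1+ZZ^{\mathsf T})}{2\kappa\ln v}\longrightarrow\max\sum_j\Big(\xi_j-s-\frac{c(x_j,y_j)}\kappa\Big).$$

The restriction $y_j\in B_k(x_j)$ can be dropped from the maximum, since longer moves have negative weight. The left side is bounded by a constant times the number of peaks, which is binomial with bounded mean. Thus the expectations in (E4) converge as well.

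Deleting a Poisson point lowers the optimum in (9) by at most $(\xi_j-s)_+$. Undoing modifications 1 and 4 in the limit problem therefore changes its value per site by at most $CKe^{-K}+O_K(k/L)$. Let $r\to\infty$, then $L\to\infty$, then $K\to\infty$. We obtain

$$\tau((Y-s)_+)\to M_\kappa(s)\qquad\text{for every } s .$$

These functions of $s$ are convex, so their derivatives converge wherever $M_\kappa$ is differentiable. Hence the CDF of $Y$ converges to $G_\kappa$ at its points of continuity.

### 4. The two ends of the family

Let $M_0(s)$ and $M_\infty(s)$ be the means of $(\xi-s)_+$ under the Gumbel and the free Gumbel law respectively. Assignments without moves give the value $M_0$, and every move costs at least $2/\kappa$. Therefore

$$M_0(s)\le M_\kappa(s)\le M_0(s)+e^{-s-2/\kappa}.$$

We also have $M_\kappa\le M_\infty$. For $s\ge0$ this is the bound $M_\kappa(s)\le e^{-s}$. For $s<0$, use $\xi_j-s\le(\xi_j)_+-s$ and the fact that at most $L^d$ points are assigned, which gives $M_\kappa(s)\le1-s$. It follows that $M_\kappa$ has slope $-1$ at $-\infty$ and slope $0$ at $+\infty$, so $G_\kappa$ is a probability CDF.

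By superadditivity, for every $L$,

$$M_\kappa(s)\ge L^{-d}\,\mathbb E\big[\text{sum of the } L^d\text{ largest values of }(\xi_j-s)_+\text{ in a cube of side }L\big]-\frac{dL+1}{\kappa}.$$

By the law of large numbers, the first term tends to $M_\infty(s)$ as $L\to\infty$. Hence $M_\kappa\to M_0$ as $\kappa\to0$, and $M_\kappa\to M_\infty$ as $\kappa\to\infty$. Convexity gives the two limits of $G_\kappa$.

Finally, $M_0(0)<M_\kappa(0)<M_\infty(0)=1$. For the first inequality, use superadditivity with cubes of side $2$. With positive probability, one site of such a cube carries two points above $2/\kappa$ while a neighbouring site carries no positive point, and a move then gives a strict gain. For the second inequality, note that the positive points have mean total weight $1$ per site. Every site carrying two points above $2/\kappa$ loses at least $2/\kappa$ of this weight in any assignment. ∎
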